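# The exact trade-off between arity and body size in the derivation reduction of metarules

Claude

*Autonomous unpublished manuscript*

## Abstract

Metarules are second-order Horn clauses that fix the shape of the programs an inductive logic programming system can learn. Cropper and Tourret proved that the connected dyadic metarules have no finite derivation reduction, and left higher arities open. We determine how short the premises of a derivation can be, even when they have higher arity than the metarule being derived. Fix $r\ge a\ge2$ and let $k=\lfloor (r-1)/(a-1)\rfloor$. For large $n$, deriving all connected metarules of arity $a$ and body size $n$ from function-free clauses of arity $r$ requires premises with $\lfloor n/k\rfloor$ body literals. This bound is exact when $a=2$, when $k\le2$, and when $a-1$ does not divide $r-1$. In the remaining cases it is attained with one more argument per literal. The same results hold for the Datalog, singleton-free and duplicate-free fragments. In particular, none of these fragments has a finite derivation reduction for any $a\ge2$, and currying metarules do not help. For $a\ge3$ we also show that almost no connected metarule can be derived from shorter clauses of the same arity.

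## 1 Introduction

A meta-interpretive learner [13] builds programs by instantiating *metarules*, such as

$$P(A,B)\leftarrow Q(A,C),R(C,B).$$

Here $P,Q,R$ range over predicate symbols. The search becomes more expensive as metarules are added and as their bodies grow. One would therefore like a few short metarules from which all the others follow by SLD-resolution. A finite irredundant subset of a fragment that derives the whole fragment is called a *derivation reduction*, or D-reduction.

Cropper and Tourret [4, Theorem 7] proved that the connected metarules of arity at most two have no D-reduction. Their proof starts from the metarule

$$P(A,B)\leftarrow Q(A,C),R(A,D),S(B,C),T(B,D),U(C,D),$$

which cannot be derived from shorter dyadic metarules. For arity $a\ge3$ they showed only that body size $a^2+a-2$ is insufficient [4, Theorem 8], and noted that this leaves the existence of a D-reduction undecided. They also asked whether special metarules, such as the currying metarule $P(A,B)\leftarrow Q(A,B,R)$, could get around the negative result.

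Extra arguments do help in this example. It can be derived from four triadic metarules with two body literals each:

$$
\begin{aligned}
P(A,B)&\leftarrow V(A,C,D),W(B,C,D)\\
V(A,C,D)&\leftarrow Q(A,C),R(A,D)\\
W(B,C,D)&\leftarrow Z(B,C,D),U(C,D)\\
Z(B,C,D)&\leftarrow S(B,C),T(B,D).
\end{aligned}
$$

In this paper we measure how much they help in general. Consider the least $m$ such that clauses of arity at most $r$ with at most $m$ body literals derive every connected metarule of arity at most $a$ with at most $n$ body literals. For dyadic metarules and large $n$, we prove that

$$m=\left\lfloor\frac{n}{r-1}\right\rfloor\qquad\text{for every fixed } r\ge2.$$

The theorem of Cropper and Tourret says that $m$ is unbounded in the single case $a=r=2$.

### 1.1 Contributions

Let $k=\lfloor(r-1)/(a-1)\rfloor$. Our contributions are as follows.

- We prove that $m\ge\lfloor n/k\rfloor$ for all $r\ge a\ge2$ and large $n$. This rules out a D-reduction in every arity $a\ge2$ for all four fragments of [4], and answers the question about currying (Section 4.1).
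- We prove a matching upper bound for dyadic metarules (Section 4.2).
- We prove a matching upper bound in higher arities, except when $k\ge3$ and $r=k(a-1)+1$. In that case arity $r+1$ suffices (Section 4.3).
- We show that, for $a\ge3$, almost every connected metarule is underivable from shorter clauses of arity at most $a$ (Section 4.4).
- We show that $m=\Theta(n/r)$ uniformly for $a\le r\le n$ (Section 4.5).

## 2 Related work

### 2.1 Reduction of metarules

Cropper and Muggleton [2] reduced sets of metarules under entailment. Cropper and Tourret introduced derivation reduction in [3] and developed it in [4], the closest work to ours. The idea of counting the variables shared by the two sides of a resolution step comes from these papers and from [18]. The positive results in [18] allow variables to be unified after a derivation. Patsantzis and Muggleton [15] likewise avoid irreducibility by specialising very general metarules. We use the derivability relation of [4], which allows neither operation.

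### 2.2 Rule decomposition

Tree decompositions are an established tool for shortening logic program rules [12] and grammar rules [7]. The conflict between rule length and arity also appears in grammar factorisation [8]. Our decompositions are a variant of branch decompositions [17] in which nodes may have degree above three.

Resolution of metarules resembles hyperedge replacement, where a finite grammar generates only graphs of bounded treewidth (see [5]). This already suggests that finite reductions should not exist. It does not give the exact trade-off, which to our knowledge is new.

### 2.3 Edge partitions

Jünger, Reinelt and Pulleyblank [10] partitioned the edges of a graph into connected sets of size $k$. Their results cover every $k$ for 4-edge-connected graphs, and $k\le4$ for 3-edge-connected graphs. The dyadic case requires all $k$ for 3-edge-connected graphs. We handle it by allowing disconnected sets, and paying for the extra components with vertices of degree three.

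Our lower bound combines the greedy avoidance of short cycles, in the manner of Erdős and Sachs [6], with a standard expansion estimate going back to Pinsker [16].

## 3 Logical reduction

### 3.1 Preliminaries

**Definition 1 (Metarule).** A metarule is a definite clause with a non-empty body whose literals have the form $P(X_1,\dots,X_j)$ with $j\ge1$. The $X_i$ are first-order variables, and the predicate variables of different literals are distinct.

All the reductions listed in [4] have distinct predicate variables. From now on, *variable* means first-order variable.

A metarule is *connected* if its literals cannot be split into two non-empty sets with no common variable. We use the fragments of [4], each restricted to arity at most $a$ and at most $n$ body literals:

- $\mathcal C^a_n$ contains the connected metarules.
- $\mathcal D^a_n\subseteq\mathcal C^a_n$ also requires each head variable to occur in the body.
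- $\mathcal K^a_n\subseteq\mathcal D^a_n$ also requires each variable to occur at least twice.
- $\mathcal U^a_n\subseteq\mathcal K^a_n$ also forbids repeating a variable within a literal.

The letter $\mathcal F$ stands for any one of these four. Throughout, $N=n+1$ counts the literals including the head, so that $\lceil N/k\rceil-1=\lfloor n/k\rfloor$.

We write $T\vdash C$ if $C$ can be obtained, up to renaming, by starting from a clause of $T$ and repeatedly taking a binary resolvent with a clause of $T$. There is no factoring. Unification respects the distinction between first-order and second-order terms.

Our lower bounds allow more general premises. Let $\mathcal H^r_m$ contain all function-free definite clauses with at most $r$ arguments per literal and at most $m$ body literals. These may contain constants, repeated predicate variables and second-order arguments, and may be disconnected or bodiless. In particular, currying metarules are allowed.

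**Definition 2 (Derivation cost).** For $C\in\mathcal C^a_\infty$ and $r\ge a$, let $b_r(C)$ be the least $m\ge1$ such that $\mathcal H^r_m\vdash C$. Let $b_r(\mathcal F^a_n)$ be the maximum of $b_r(C)$ over $C\in\mathcal F^a_n$.

Every clause derives itself, so $b_r(\mathcal F^a_n)\le n$.

### 3.2 Decompositions

**Definition 3 (Boundary).** The boundary of a set $S$ of literals of a clause consists of the variables that occur both in $S$ and in a literal outside $S$. Its size is $\lambda(S)$.

A set and its complement have the same boundary, and $\lambda(S\cup S')\le\lambda(S)+\lambda(S')$.

**Definition 4 (Decomposition).** An $(r,m)$-decomposition of a clause is a tree of maximum degree at most $m+1$, with the literals placed on distinct leaves. For each edge, the set $S$ of literals on one side must satisfy $\lambda(S)\le r$.

Leaves that carry no literal can be deleted repeatedly, so we may assume there are none.

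**Lemma 1 (Derivations and decompositions).** *Let $C\in\mathcal F^a_\infty$, $r\ge a$ and $m\ge1$. The following are equivalent:*

1. *$\mathcal H^r_m\vdash C$;*
2. *$C$ has an $(r,m)$-decomposition;*
3. *$\mathcal F^r_m\vdash C$.*

*Proof.* Clearly (3) implies (1).

For (1) ⇒ (2), we show by induction that every clause derived from $\mathcal H^r_m$ has an $(r,m)$-decomposition. For a member of $\mathcal H^r_m$, take a star. For a resolvent, take decompositions of the two premises and identify the leaves of the two resolved literals. We may assume that the most general unifier involves only variables of those two literals.

Consider an edge of either tree, and let $S$ be the side away from the resolved literal. A variable of $S$ outside its boundary occurs in neither resolved literal. The unifier therefore neither changes it nor introduces it elsewhere. So every boundary variable of $S$ in the resolvent is the image of an old boundary variable, and $\lambda(S)$ does not increase. Discarding a duplicate literal, if one arises, does not increase it either.

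For (2) ⇒ (3), we may assume that $C$ has at least two body literals. Root the tree at the head. Label each leaf edge with its literal. Label each other edge with a literal that has a fresh predicate variable and lists the boundary of that edge without repetition. This boundary is non-empty because $C$ is connected.

Each inner node $t$ now gives a metarule $C_t$. Its head labels the edge towards the root, and its body labels the other edges at $t$. A variable that occurs beyond two different edges at $t$ occurs in both labels. It follows that $C_t$ inherits from $C$ the properties of being connected, Datalog and singleton-free. It also inherits being duplicate-free. Hence $C_t\in\mathcal F^r_m$.

Resolve the clauses $C_t$ from the root downwards. At each step, the variables common to the current clause and the next $C_t$ are exactly those of the resolved literal. Unification therefore restores exactly the identifications lost by renaming apart. The final resolvent is $C$. ∎

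Thus all our upper bounds are achieved by premises from the same family $\mathcal F$. We often use the following consequence:

$(*)$ If the literals of $C$ are partitioned into $p$ sets, each with at most $q$ literals and with $\lambda\le r$, then $b_r(C)\le\max(p-1,q)$.

To see this, join a central node to one star for each set. The next lemma is a partial converse.

**Lemma 2 (Balanced partition).** *If $C$ has $N\ge3$ literals, then they can be partitioned into at most $b_r(C)+1$ sets $S$ with $|S|\le N/2$ and $\lambda(S)\le r$.*

*Proof.* Take an $(r,b_r(C))$-decomposition. Start at any node, and move into a branch with more than $N/2$ literals while one exists. The walk never reverses, so it stops. It cannot stop at a leaf, since $N-1>N/2$. The branches at the final node give the partition. ∎

### 3.3 Prime metarules

**Definition 5 (Prime metarule).** A metarule in $\mathcal C^a_\infty$ with $N$ literals is prime if $\lambda(S)>a$ whenever $2\le|S|\le N-2$.

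**Lemma 3 (Reduction to prime metarules).** *Suppose that, for all $n\ge n_0$, every prime metarule with $n$ body literals has $b_r\le\lfloor n/k\rfloor$. Then $b_r(\mathcal C^a_n)\le\max(n_0,\lfloor n/k\rfloor)$ for all $n$.*

*Proof.* We use induction on the number of literals. The claim is immediate for prime metarules and for those with at most $n_0$ body literals. Otherwise, choose $S$ with $2\le|S|\le N-2$ and $\lambda(S)\le a$. Add a literal listing the boundary to $S$, and another to its complement. On the side without a head, make the new literal the head. This gives two smaller metarules in $\mathcal C^a_\infty$ whose resolvent is $C$. Join their decompositions as in Lemma 1. ∎

## 4 Reduction of metarules

We have three goals:

- **G1:** bound $b_r(\mathcal F^a_n)$ from below.
- **G2:** find decompositions that attain this bound.
- **G3:** determine whether hard metarules are rare or common.

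### 4.1 Irreducibility results

**Theorem 1 ($\mathcal U^a_n$ D-irreducibility).** *Let $r\ge a\ge2$ and $k=\lfloor(r-1)/(a-1)\rfloor$. There is a constant $\Delta$, depending only on $a$ and $r$, such that for all large $n$ some $C\in\mathcal U^a_n$ satisfies*

$$b_r(C)\ge\lfloor n/k\rfloor\qquad\text{and}\qquad b_\rho(C)\ge\frac{n}{10\Delta\rho}\quad\text{for all }\rho\ge a.$$

*Proof.* Put $d=7r+18$, $h=20a(d+1)$, $\Delta=h+d+1$ and $u=\lfloor N/d\rfloor$. We construct literals $L_0,\dots,L_n$ of arity $a$ on variables $X_0,\dots,X_{u-1}$, and take $L_0$ as the head. Two variables are *adjacent* if they occur in a common literal.

The first argument of $L_i$ is $X_{i\bmod u}$. For large $n$, each variable is then the first argument of $d$ or $d+1$ literals. Choose the other arguments one at a time, uniformly among the variables that

- have fewer than $h$ occurrences so far, and
- are at distance more than $r$, in the graph of $L_0,\dots,L_{i-1}$, from every argument already chosen for $L_i$.

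No variable ever has more than $\Delta$ occurrences. The first condition excludes at most $aN/h\le u/20$ variables, and the second excludes a bounded number. So at least $0.9u$ choices are always available. We establish two properties.

*(P1) Any set $W$ of at most $r$ variables contains all the arguments of at most $k$ literals.*

Add these literals to the empty graph on $W$ in their order of construction. By the distance condition, each one joins $a$ different components. If there are $s\ge1$ of them, then $s(a-1)\le r-1$.

*(P2) With positive probability, every set $Z$ of $t$ variables, $1\le t\le u/2$, has more than $r+t/4$ neighbours outside $Z$.*

Fix $t$, and put $w=t+r+\lfloor t/4\rfloor$ and $p=w/(0.9u)$. Then $w\le(r+2)t$, and $p\le0.7$ for large $n$. If $Z$ fails, some set $W\supseteq Z$ of size $w$ contains the second argument of every literal whose first argument is in $Z$. For given $Z$ and $W$, this has probability at most $p^{dt}$. The number of pairs $(Z,W)$ is at most

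$$(2eu/w)^w\le(6.1/p)^w\le p^{-7w}.$$

So some set of size $t$ fails with probability at most $p^{dt-7w}\le p^{4t}<4^{-t}$. The sum over $t$ is less than one, which proves (P2).

Fix a clause $C$ with both properties, and a set $S$ of its literals. Let $Z$ contain the variables that occur only in $S$. Replacing $S$ by its complement if necessary, assume that $|Z|\le u/2$. Every neighbour of $Z$ outside $Z$ lies in the boundary of $S$. By (P2), either $Z$ is empty or $\lambda(S)>r+|Z|/4$.

In both cases $S$ has at most $5\lambda(S)$ variables. If $\lambda(S)\le r$, then $Z$ is empty and (P1) applies to the variables of $S$. For every $S$ we therefore have

$$\min(|S|,N-|S|)\le5\Delta\lambda(S),\qquad\qquad \lambda(S)\le r\ \Rightarrow\ \min(|S|,N-|S|)\le k.$$

The first inequality shows that $C$ is connected. No literal repeats a variable, and each variable occurs in at least $d$ literals. Hence $C\in\mathcal U^a_n$.

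Lemma 2 now gives $(b_r(C)+1)k\ge N$ and $(b_\rho(C)+1)\,5\Delta\rho\ge N$. Since $b_\rho(C)\ge1$, both claims follow. ∎

**Corollary 1 ($\mathcal F^a_\infty$ D-irreducibility).** *For $a\ge2$, no finite set of function-free definite clauses derives all of $\mathcal F^a_\infty$. In particular, $\mathcal F^a_\infty$ has no D-reduction, even with the help of finitely many currying metarules.*

*Proof.* A finite set is contained in $\mathcal H^r_m$ for some $r\ge a$ and some $m$. Apply Theorem 1 with $\lfloor n/k\rfloor>m$. ∎

### 4.2 Dyadic results

We now match the lower bound for $a=2$. A *trail* is a walk without repeated edges. It is *closed* if its ends coincide, and *open* otherwise. A single vertex counts as a trivial closed trail. We use two published results.

**(F1)** Suppose that every partition of the vertices of a multigraph into $p$ parts is crossed by at least $2(p-1)$ edges. Then it has two edge-disjoint spanning trees [14, 19], and hence a closed trail visiting every vertex [9]. Every 4-edge-connected multigraph satisfies the hypothesis.

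**(F2)** For $k\in\{2,3,4\}$, the edges of a 3-edge-connected graph can be partitioned into connected sets that all have size $k$, except for at most one smaller set [10].

A *chain* is a sequence of distinct edges in which consecutive edges share a vertex. Any $\ell$ consecutive edges of a chain have at most $\ell+1$ vertices. A chain is *cyclic* if its last and first edges are also treated as consecutive. If a closed trail visits every vertex, then all the edges can be ordered as a chain, by inserting each missing edge at a visit to one of its endpoints.

Let $\delta(Z)$ count the edges leaving a vertex set $Z$. A *cell* is an inclusion-minimal set with $\delta(Z)=3$. It is *large* if it has more than one vertex. The *core* of a large cell is the set of edges inside it.

**Lemma 4 (Prime dyadic metarules).** *The variables and literals of a prime metarule in $\mathcal C^2_\infty$ with $N\ge4$ form a simple 3-edge-connected graph. Its cells are pairwise disjoint. Every core has at least four edges, has $\lambda\le3$, and can be ordered as a chain.*

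*Proof.* Suppose that a literal $L$ has $\lambda(\{L\})=1$. Together with another literal containing its boundary variable, it forms a pair with $\lambda\le2$, contrary to primality. Thus every literal is an edge with two distinct endpoints, both of degree at least two. Two parallel edges have $\lambda\le2$, as do the two edges at a vertex of degree two. So the graph is simple and has minimum degree at least three.

Suppose that $\delta(Z)\le2$ for a non-empty proper vertex set $Z$. Then both sides have at least two vertices, and each contains at least $(6-2)/2=2$ edges. The edges inside $Z$ have $\lambda\le2$, again contrary to primality.

If distinct cells $A$ and $B$ intersect, then

$$\delta(A\setminus B)+\delta(B\setminus A)\le\delta(A)+\delta(B)=6.$$

Both differences are non-empty, so $\delta(A\setminus B)=3$. This contradicts minimality.

Every non-empty proper subset of a large cell $B$ has $\delta\ge4$. A partition of $B$ into $p\ge2$ parts is therefore crossed by at least $(4p-3)/2$ core edges. By (F1), the core can be ordered as a chain. It has at least $(4|B|-3)/2>2$ edges, so simplicity forces $|B|\ge3$ and hence at least five edges. Its boundary consists of endpoints of the three edges leaving $B$. ∎

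The next lemma covers a graph by chains while setting some edges aside. These edges will pay for the gaps between the chains.

**Lemma 5 (Chains and reserves).** *Let $G'$ be a loopless multigraph and $R$ a non-empty set of vertices of degree three. Suppose that $\delta(Z)\ge4$ for every non-empty $Z$ disjoint from $R$. For some $o,c\ge0$, the edges can be partitioned into $o$ ordinary chains (possibly empty), $c$ cyclic chains, and $2o+c$ reserve edges, with these properties.*

1. *Each reserve belongs to one of its endpoints $v\in R$, and different reserves belong to different vertices. The other two edges at $v$, called its pair, are consecutive in a chain.*
2. *Each cyclic chain contains one pair. The other $2o$ pairs lie in ordinary chains.*
3. *A cyclic chain with only two edges consists of parallel edges.*

*Proof.* A *cover* is a family of edge-disjoint trails that together visit every vertex and have all their ends in $R$. A cover exists. Indeed, merge $R$ into one vertex and apply (F1). Cut the resulting closed trail at each visit to that vertex, and add a trivial trail at every vertex of $R$.

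Choose a cover with the fewest trails and, subject to that, the most closed trails. Distinct trails have no common end, since otherwise they could be concatenated. A closed trail meets no other trail, since otherwise it could be spliced into it.

Let $v$ be an end of a trail $P$. If $P$ is open, then one or three edges at $v$ lie on trails. If $P$ is closed and non-trivial, then two do. Call an edge *spare at $v$* if either

- it is incident with $v$ and lies on no trail, or
- all three edges at $v$ lie on trails, and it is the terminal edge of $P$ at $v$.

*We claim that a spare edge $vv'$ never leads to another end $v'$.* Otherwise, add the edge to $P$ in the first case, or delete it from $P$ in the second. This moves an end of $P$ from $v$ to $v'$, and every vertex is still visited. If $v'$ is an end of a different trail, concatenation reduces the number of trails. If it is the other end of $P$, the number of closed trails increases. Both contradict the choice of cover.

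Discard the trivial trails. Let $o$ and $c$ count the remaining open and closed trails, viewed as sequences of edges. Consider an edge that lies on no trail and is not spare at an end of a remaining trail. By the claim, one of its endpoints was not an end in the cover. Some remaining trail passes through that endpoint, and we insert the edge into its sequence there.

Now treat each end $v$ of a remaining trail $P$.

- If $P$ is closed, its spare edge is the reserve of $v$. The pair consists of the last and first edges of $P$.
- If $P$ is open and $v$ has two spare edges, append one to $P$ at $v$. The other is the reserve.
- If all three edges at $v$ lie on trails, remove the spare edge from $P$ and make it the reserve. The other two edges are consecutive on a trail passing through $v$. That trail is open, because closed trails meet no others.

By the claim, no edge is spare at two ends, and no edge of a pair is removed. No insertion separates a pair, since insertions were not made at ends. The resulting sequences have all the stated properties. ∎

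**Theorem 2 ($\mathcal C^2_n$ D-reducibility).** *For every $r\ge2$ and all large $n$, we have $b_r(\mathcal C^2_n)\le\lfloor n/(r-1)\rfloor$.*

*Proof.* Put $k=r-1$. The case $k=1$ is trivial. By Lemma 3, it suffices to treat a prime metarule with $N\ge16k^2$ literals. Let $G$ be its graph. For $k\le4$, use (F2) and $(*)$, since a connected set of at most $k$ edges has at most $k+1$ vertices. Assume from now on that $k\ge5$.

*Step 1: two direct cases.* If $G$ has no cell, it is 4-edge-connected. Order its edges as a chain, cut the chain into intervals of length $k$, and apply $(*)$.

Suppose next that fewer than $k$ edges lie outside some core. These outside edges number at least three and have $\lambda\le3$. Together with the first $k-3$ edges of the core's chain, they form a set with between $k$ and $2k$ edges and with $\lambda\le k+1$. Cut the rest of the chain into intervals of length $k$ and apply $(*)$.

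*Step 2: contracting the cells.* We may now assume that every core has at most $N-k$ edges. Cut its chain into intervals of length $k$, and join a new node to one star for each interval. This node has degree at most $\lceil N/k\rceil$, even after it is given a parent. We can therefore treat the core as a single item with $\lambda\le3$.

Contract each cell to a vertex, delete the cores, and call the result $G'$. Let $R$ be the set of contracted cells, and let $M$ be the number of edges of $G'$. Every set with $\delta=3$ contains a cell, so Lemma 5 applies.

The *items* are the edges of $G'$ and the cores. It suffices to distribute them among at most $\lceil N/k\rceil$ *bags*, each with at most $7k$ items and with $\lambda\le k+1$. Joining a central node to the bags then gives an $(r,\lfloor n/k\rfloor)$-decomposition.

If $M<40$, there are fewer than $80\le N/k$ items, and each can have its own bag. So assume that $M\ge40$.

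*Step 3: cutting the chains.* Write the chains from Lemma 5 around a circle, each followed by a blank position. The resulting word has length

$$(M-2o-c)+(o+c)=M-o\ge M/2\ge20.$$

We open the circle and cut the word into *windows* of length $k$, the last possibly shorter. The opening counts as a cut.

If $o=0$, open the circle just after a blank. If $o>0$, first double one blank if necessary, so that the length $\ell$ is not $1$ modulo $k$. Then open the circle at a uniformly random gap. Each gap is cut with probability

$$\frac{\lceil\ell/k\rceil}{\ell}\le\frac{\ell+4}{5\ell}<\frac14.$$

Hence some opening cuts only $q<o/2$ of the $2o$ pairs in ordinary chains. Fix such an opening. Then $2q\le o-1$ and $\ell\le M-o+1$. Setting $q=0$ when $o=0$, we have $\ell+2q\le M$ in both cases.

No two consecutive gaps inside a chain are cut. Rotate each cyclic chain of length at least three, within its own positions, so that its pair lies across an uncut gap. In a cyclic chain of length two, replace the second edge by the reserve. The displaced edge is parallel to the first edge and will accompany it.

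*Step 4: filling the bags.* Each window defines a bag, which initially contains its edges and any accompanying parallel edges. Put each remaining reserve whose pair is uncut into the bag of that pair. For each of the other $q$ reserves, append a blank and then the reserve to the word, continuing to cut after every $k$ positions. The word now has length at most $M$, and every edge of $G'$ is in a bag.

If one bag contains at least two of the three edges leaving a large cell, put the core of that cell in this bag. For each other core, append a blank and three marks. Some window contains at least two of these marks, and we put the core in its bag.

Every core has at least four edges, so the final word has length at most $N$. There are therefore at most $\lceil N/k\rceil$ bags. A bag contains at most $k$ edges written in its window, $2k$ further edges, $3k$ cores of the first kind and $k$ of the second.

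*Step 5: bounding the boundaries.* Charge $j+1$ for each maximal run of $j$ non-blank positions in a window. Runs are separated by blanks, so the total charge is at most $k+1$.

First consider boundaries in $G'$. A run of $j$ edges has at most $j+1$ vertices. An accompanying parallel edge adds no vertex. A reserve placed with its pair adds at most one vertex, but removes its own vertex $v$ from the boundary, because the bag then holds all three edges at $v$. Thus the boundary of the edges in the bag is at most the charge for the runs of edges.

Now expand the large cells, and include the cores of the first kind. If the bag holds one or two of the edges leaving a cell, then the contracted vertex was in the boundary, and the cell contributes at most one boundary vertex in $G$. If it holds none or all three, the cell contributes none. So the boundary does not grow.

Finally, each core of the second kind adds at most three to the boundary, and its run of marks was charged at least three. Hence every bag has $\lambda\le k+1$. ∎

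### 4.3 Higher arity results

With one argument to spare, a shorter proof works in every arity and for every $n$.

**Theorem 3 ($\mathcal C^a_n$ D-reducibility).** *If $a\ge2$, $k\ge1$ and $r\ge k(a-1)+2$, then $b_r(\mathcal C^a_n)\le\max(2,\lfloor n/k\rfloor)$.*

*Proof.* Let $C\in\mathcal C^a_n$. Form a directed multigraph on its literals. For each variable, add a directed cycle through the literals containing it, using a loop if there is only one. Add further loops until every in-degree and out-degree equals $a$. The cycle of each boundary variable of $S$ has an arc leaving $S$. Thus $\lambda(S)$ is at most the number of arcs leaving $S$.

Every regular bipartite multigraph has a perfect matching [11]. We can therefore select vertex-disjoint directed cycles covering all the literals. List the literals one selected cycle after another, following each cycle in order.

An interval $S$ of this list contains a proper non-empty part of at most two selected cycles. So at most two selected arcs leave $S$. Each literal has $a-1$ other outgoing arcs, and hence

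$$\lambda(S)\le(a-1)|S|+2.$$

Cut the list into at most $\lceil N/k\rceil$ intervals of length at most $k$. Give each interval a binary tree by repeatedly splitting it into subintervals, and join the roots to a central node. Every edge cuts off an interval of length at most $k$, and every degree is at most $\max(3,\lceil N/k\rceil)$. ∎

For $k=2$ the spare argument is unnecessary.

**Proposition 1 (Halving the body).** *If $a\ge2$ and $r\ge2a-1$, then $b_r(\mathcal C^a_n)\le\lfloor n/2\rfloor$ for all large $n$.*

*Proof.* By Lemma 3, it suffices to treat a prime metarule with at least five literals. Form a graph $\Gamma$ on its literals, joining $L$ and $L'$ when $\lambda(\{L,L'\})\le2a-1$. Literals that share a variable are joined. A literal with $\lambda(\{L\})<a$ is joined to every other literal.

Suppose that deleting a set $Z$ of literals leaves $p\ge2$ components. Each component $S$ has $\lambda(S)\ge a$. For $|S|=1$, this holds because its literal is not joined to all the others. For $|S|=N-1$, the complement is a one-literal component with the same boundary. In all other cases it follows from primality.

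Different components have no common variable. Their boundaries are therefore disjoint and consist of variables of $Z$. Thus $ap\le a|Z|$.

It follows that $\Gamma-Z$ has at most $|Z|+1$ components for every $Z$. By the Tutte–Berge formula [1], a maximum matching leaves $\max_Z(\mathrm{odd}(\Gamma-Z)-|Z|)\le1$ literals uncovered, where $\mathrm{odd}$ counts components of odd size. Apply $(*)$ to the resulting $\lceil N/2\rceil$ sets. ∎

### 4.4 Typical metarules

The metarules of Theorem 1 were specially constructed. We now show that, from arity three onwards, hard metarules are the rule. We count metarules up to renaming and reordering of the body.

**Theorem 4 (Almost-all D-irreducibility).** *Let $r\ge a\ge3$, where $a-1$ does not divide $r$, and let $k=\lfloor(r-1)/(a-1)\rfloor$. The proportion of $C\in\mathcal C^a_n$ with $b_r(C)\ge\lfloor n/k\rfloor$ tends to one. In particular, almost every $C\in\mathcal C^a_n$ has $b_a(C)=n$.*

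*Proof.* Let $A_N$ count the sequences of $N$ literals of arities $1,\dots,a$, up to renaming, with $A_0=1$. The first literal is the head, and connectedness is not required.

*Growth of $A_N$.* Given the arities, a sequence is a partition of its argument positions. By Dobiński's formula, a set of size $j\ge1$ has $e^{-1}\sum_{u\ge1}u^j/u!$ partitions. Hence

$$A_N=\frac1e\sum_{u\ge1}\frac{g(u)^N}{u!},\qquad g(u)=u+u^2+\dots+u^a.$$

The ratio of consecutive terms is $(g(u+1)/g(u))^N/(u+1)$. Here $g(u+1)/g(u)$ is at least $1+1/u$, and equals $\exp((a+o(1))/u)$ as $u\to\infty$. Put $u_*=aN/\ln N$. For fixed $\eta>0$ and large $N$, the ratio is at least $2$ when $u\le(1-\eta)u_*$, and at most $1/2$ when $u\ge(1+\eta)u_*$. So the sums for both $A_N$ and $A_{N-1}$ are concentrated on $u=(1+o(1))u_*$. Therefore

$$\gamma_N:=A_N/A_{N-1}\sim(aN/\ln N)^a.$$

Fix a small $\varepsilon>0$. The sequence $\gamma_j/j^{a-\varepsilon}$ is asymptotic to an eventually increasing unbounded sequence. Hence $\gamma_i/\gamma_j\le\kappa(i/j)^{a-\varepsilon}$ for some constant $\kappa$ and all $i\le j$. Moreover, $\kappa$ can be replaced by $2^\varepsilon$ once $i$ exceeds a constant. For $s\le N/2$ we have $2^s\le\binom Ns$, and so

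$$\frac{A_sA_{N-s}}{A_N}=\prod_{i=1}^s\frac{\gamma_i}{\gamma_{N-s+i}}=O\!\left(\binom Ns^{-(a-2\varepsilon)}\right)$$

uniformly in $s$.

*Small boundaries are rare.* Consider a sequence with a specified set $S$ of $s$ literals such that $\lambda(S)\le\ell$. It is determined by the two subsequences and by at most $\ell$ pairs of variables to be identified. There are at most $(1+a^2sN)^\ell$ choices for these pairs. For fixed $j$ and $\ell$, the proportion of sequences having such a set with $j\le s\le N/2$ is therefore

$$O\!\left(\sum_{j\le s\le N/2}(sN)^\ell\binom Ns^{-(a-1-2\varepsilon)}\right)=O\!\left(N^{\ell-j(a-1-2\varepsilon)}\right).$$

For the last estimate, note that the terms with $s\ge s_1$ total $O(N^{2\ell+1-s_1(a-1-2\varepsilon)})$, and take a large constant $s_1$.

Taking $(j,\ell)=(1,0)$ shows that almost every sequence is connected. Now take $(j,\ell)=(k+1,r)$. The divisibility assumption gives $r<(k+1)(a-1)$, so the proportion again tends to zero for small $\varepsilon$. By Lemma 2, almost every sequence has $b_r\ge\lfloor n/k\rfloor$.

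*Forgetting the order.* Let $\pi$ be a permutation that moves $s\ge2$ body literals. If $\pi$ fixes a sequence up to renaming, it induces a permutation $\sigma$ of the variables. This permutation fixes every variable of an unmoved literal.

To specify such a sequence, first specify the unmoved literals. Then treat the at most $s/2$ non-trivial cycles of $\pi$ in turn. For each, give the arity and the arguments of its first literal. Each argument is either one of at most $aN$ variables whose $\sigma$-orbits are already known, or a new variable, for which we give the orbit length, at most $N$. These data determine all the literals of the cycle. So $\pi$ fixes at most $A_{N-s}\cdot O(N^a)^{s/2}$ sequences.

Since $\gamma_j=\Omega(j^{a-\varepsilon})$ and $N!/(N-s)!\ge(N/e)^s$, we have $A_{N-s}/A_N\le O(N^{-(a-\varepsilon)})^s$. At most $N^s$ permutations move $s$ literals. As $a\ge3$, the total number of fixed points of non-identity permutations is at most

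$$A_N\sum_{s\ge2}O\!\left(N^{1-a/2+\varepsilon}\right)^s=o(A_N).$$

By Burnside's lemma there are $(1+o(1))A_N/n!$ metarules with exactly $n$ body literals. At least $(1-o(1))A_N/n!$ of them are connected and satisfy the bound. Since $\gamma_N/n\to\infty$, the metarules with fewer body literals are negligible in number.

The final assertion is the case $r=a$, where $k=1$. ∎

### 4.5 Summary

The results on **G1** and **G2** combine into our main theorem.

**Theorem 5 (Arity and body size trade-off).** *Let $\mathcal F$ be any of $\mathcal C,\mathcal D,\mathcal K,\mathcal U$. Let $r\ge a\ge2$ and $k=\lfloor(r-1)/(a-1)\rfloor$. The following hold for all sufficiently large $n$.*

1. *If $a=2$, or $k\le2$, or $a-1$ does not divide $r-1$, then*
$$b_r(\mathcal F^a_n)=\lfloor n/k\rfloor.$$
2. *In the remaining cases,*
$$\lfloor n/k\rfloor=b_{r+1}(\mathcal F^a_n)\le b_r(\mathcal F^a_n)\le\lfloor n/(k-1)\rfloor.$$

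*Moreover, for fixed $a$ we have $b_r(\mathcal F^a_n)=\Theta(n/r)$ as $n\to\infty$, uniformly for $a\le r\le n$.*

*Proof.* Since $\mathcal U^a_n\subseteq\mathcal F^a_n\subseteq\mathcal C^a_n$, Theorem 1 gives the lower bound in (1). The upper bound is trivial for $k=1$. It follows from Theorem 2 for $a=2$, and from Proposition 1 for $k=2$. If $a-1$ does not divide $r-1$, then $r\ge k(a-1)+2$ and Theorem 3 applies.

In (2) we have $a\ge3$ and $r=k(a-1)+1$. Part (1) applies to $r+1$ with the same value of $k$. Theorem 3 applies to $r$ with $k-1$ in place of $k$.

For the uniform lower bound, apply Theorem 1 with its parameter $r$ equal to $a$, and let $\rho$ vary. For the upper bound, the case $r=a$ is trivial. If $r>a$, apply Theorem 3 with $k'=\lfloor(r-2)/(a-1)\rfloor\ge r/(2a)$. This gives $b_r(\mathcal F^a_n)\le2an/r$. ∎

Table 1 compares these results with [4]. Theorem 4 addresses **G3**.

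| Target arity | Premise arity | Shown in [4] | This paper |
|---|---|---|---|
| $a=2$ | $r=2$ | unbounded | $n$ |
| $a=2$ | $r\ge3$ | – | $\lfloor n/(r-1)\rfloor$ |
| $a\ge3$ | $r=a$ | more than $a^2+a-2$ | $n$ |
| $a\ge3$ | $r>a$, case (1) | – | $\lfloor n/k\rfloor$ |
| $a\ge3$ | $r>a$, case (2) | – | between $\lfloor n/k\rfloor$ and $\lfloor n/(k-1)\rfloor$ |

**Table 1.** Body size of the premises needed to derive $\mathcal C^a_n$ for large $n$.

## 5 Conclusions and further work

The failure of derivation reduction found in [4] extends to every arity above two and persists under any finite function-free extension of the premises. Higher arity shortens the necessary premises only by a constant factor. For dyadic metarules that factor is exactly $r-1$. In general, dividing the body size by $k\ge2$ requires arity $k(a-1)+1$, and arity $k(a-1)+2$ always suffices.

### 5.1 Limitations and future work

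We have not determined the exact value of $b_r(\mathcal F^a_n)$ when $a\ge3$, $k\ge3$ and $r=k(a-1)+1$. The first such case is $a=3$, $r=7$, where the value lies between $\lfloor n/3\rfloor$ and $\lfloor n/2\rfloor$.

Our lower bounds concern derivability without factoring or function symbols. They do not apply to calculi that have either feature. They are also syntactic, and do not say how often a learning task needs a hard metarule. Lemma 1 suggests a way to study that question experimentally: compute decompositions of the clauses in existing target programs, and use them to choose the arity and body size of the metarules.
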